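# Optimal Regret, Peak Violation and Settling Time in Neural Constrained Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In neural constrained combinatorial bandits, an agent selects $M$ arms per round, learns nonlinear rewards and costs from contexts, and tries to keep its cumulative cost within budget at all times. Wang, Bian, Liu and Shao proved that square-root regret is compatible with a constraint violation that eventually vanishes. We determine the optimal rates up to logarithmic factors. For effective dimension $\tilde d$ and Slater constant $\delta$, our algorithm *Neural-CS* has regret $\widetilde O(M^{3/2}\sqrt{(M+\tilde d)\tau}/\delta)$ at every round $\tau$. Its violation never exceeds $\widetilde O(M\tilde d/\delta)$ and is zero after $\widetilde O(M\tilde d/\delta^2)$ rounds, where the earlier bounds were $\widetilde O(M^2\tilde d^2/\delta^2)$ and $\widetilde O(M^3\tilde d^2/\delta^4)$. We prove matching lower bounds for all three quantities. The algorithm knows neither $\delta$ nor $\tilde d$. It also handles non-additive compound rewards, a case those authors left open. For monotone submodular rewards it attains square-root $(1-1/e)$-regret in polynomial time, with the same violation guarantees.**

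## I. Introduction

Many networked services repeatedly pick a team. A federated learning server picks clients, and a crowdsourcing platform picks workers. The usefulness and resource consumption of each member depend on side information in an unknown, nonlinear way. Resources arrive gradually, so the operator cares about the running balance as well as the final one.

Wang et al. [1] modeled this situation as a neural combinatorial bandit with anytime cumulative constraints, and analyzed a primal-dual algorithm called Neural-PD. No safe decision is known in advance, so some early overspending is unavoidable. Three quantities therefore describe performance: the *regret*, the *peak violation* over all rounds, and the *settling time* after which the violation stays at zero.

The bounds of [1] are known to be tight only in the square-root growth of the regret. They require the Slater constant and the effective dimension as inputs. They also require a nonsingular neural tangent kernel (NTK) matrix, which excludes repeated contexts. Finally, the reward of a team must be the sum of its members' rewards, and the general case is posed as an open direction [1, footnote 3].

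We therefore ask: *"What are the best possible regret, peak violation and settling time, and can one algorithm attain them together?"* Our contributions are the following, and Table I compares the rates.

- **Modeling.** We allow any Lipschitz compound reward, an approximate optimization oracle, and $K$ constraints. The NTK matrix may be singular.
- **Algorithm Design.** Neural-CS first *certifies* a feasibility margin and then *spends* it. It is pessimistic about old data and receives a bonus for collecting new data. It makes one oracle call per round and refits its estimates $O(\log T)$ times.
- **Theoretical Analysis.** We improve all three bounds of [1] and show that the new ones are optimal up to logarithms. We also control the realized overspending with high probability. The dependence on $K$ is logarithmic.
- **Applications.** We obtain a polynomial-time algorithm for monotone submodular rewards, such as task coverage in crowdsourcing.

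**TABLE I.** Rates in the model of [1], under the conditions of Corollary 1, with logarithms omitted.

| | Regret up to round $\tau$ | Peak violation | Settling time |
|---|---|---|---|
| Neural-PD [1, Thms. 1, 2] | $\frac{M^{3/2}(M+\tilde d)\sqrt\tau}{\delta}+\frac{M^3\tilde d^2}{\delta^3}$ | $\frac{M^2\tilde d^2}{\delta^2}$ | $\frac{M^3\tilde d^2}{\delta^4}$ |
| Neural-CS | $\frac{M^{3/2}\sqrt{(M+\tilde d)\tau}}{\delta}$ | $\frac{M\tilde d}{\delta}$ | $\frac{M\tilde d}{\delta^2}$ |
| Lower bound (Theorem 3) | $\frac{M^{3/2}\sqrt{(M+\tilde d)\tau}}{\delta}$ | $\frac{M\tilde d}{\delta}$ | $\frac{M\tilde d}{\delta^2}$ |

**Main Notations.** We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The all-ones vector is $\mathbf 1$. The letter $C$ denotes absolute constants that may change between occurrences, and $\widetilde O$ hides logarithmic factors.

## II. Related Works

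**Neural and Combinatorial Bandits.** NeuralUCB [2] has regret $\widetilde O(\tilde d\sqrt T)$. Kassraie and Krause [3] obtain square-root dependence on the information gain through elimination in the style of Auer [4]. Combinatorial selection has been studied with neural networks [5] and with general function approximation [6]. These works have no cumulative constraints.

**Bandits with Cumulative Constraints.** The closest work is [1]. It follows the tightened virtual queue method of Liu et al. [7], and a kernel counterpart appears in [8]. For single actions and regression oracles, Slivkins et al. [9] obtain $\widetilde O(\sqrt T/\delta)$ regret and violation when $\delta$ is known. Guo and Liu [10] obtain $\widetilde O(\sqrt T/\delta^2)$ when it is unknown. Guo et al. [11] and Ben Yahmed [12] obtain $\widetilde O(\sqrt T)$ for both without Slater's condition, and [12] adds a gap-dependent logarithmic regret bound. These guarantees permit violation of order $\sqrt T$. We require the violation to vanish, which makes the factor $1/\delta$ unavoidable. This factor is known from non-combinatorial lower bounds [13], [14], and one of our constructions extends the two-arm example of [14].

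**Submodular Rewards.** Raut et al. [15] treat stochastic cumulative constraints under full feedback. Takemori et al. [16] treat semi-bandit feedback with constraints on each selected set. Our offline oracle is the algorithm of Sviridenko, Vondrák and Ward [17].

**Sources of Our Techniques.** Ignoring the current batch's feedback to obtain narrow confidence intervals is used in [18], [19], and the underlying independence argument goes back to [4]. Pessimism needs coverage of the comparator only [20], and a bonus can cancel the comparator's estimation error [21]. Preliminary phases that estimate the Slater constant appear in [22], [23]. Our dual update is Prod [24], analyzed as an exponential potential in the spirit of [25]. Mixing an optimal policy with a strictly feasible one is as in [1], [7]. The step we add is a cancellation between consecutive epochs (Lemma 3), which survives both unknown constraints and approximate optimization (Lemmas 5 and 6).

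## III. System Model & Problem Formulation

**Contexts and Selection.** There are $N$ arms, $K$ resources and $T\ge2$ rounds. The contexts $c_1,\dots,c_T$ are i.i.d. from an unknown distribution. A context $c$ specifies unit feature vectors $x_1(c),\dots,x_N(c)$, a budget $B(c)\in[0,b_{\max}]^K$, and a nonempty family $\mathcal S(c)$ of sets of at most $M\le N$ arms. The agent sees $c_t$ and selects $S_t\in\mathcal S(c_t)$. We put $G=\max\{M,b_{\max}\}$.

**Rewards & Costs.** The unknown functions $r,u_1,\dots,u_K$ map features to $[0,1]$. For each such function $h$ and each $j\in S_t$, the agent observes $h(x_j(c_t))+\xi^h_{t,j}$. The pairs $(c_t,\xi_t)$ are independent across rounds. For a known $\nu\in[1,\sqrt M]$ and every $a\in\mathbb R^N$ with at most $M$ nonzero entries,
$$\mathbb E\big[\exp\langle a,\xi^h_t\rangle\mid c_t\big]\le\exp(\nu^2\|a\|_2^2/2).$$
Independent 1-sub-Gaussian noises give $\nu=1$. Arbitrarily dependent ones give $\nu=\sqrt M$.

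**Compound Rewards.** A known function $F(c,S,v)\in[0,F_{\max}]$, defined for $v\in[0,1]^N$, satisfies
$$|F(c,S,v)-F(c,S,v')|\le\sum\nolimits_{j\in S}|v_j-v'_j|.$$
The mean reward of $S$ is $\rho(c,S)=F(c,S,(r(x_j(c)))_j)$.

**Problem Formulation.** For a function $f$ of features, write $f(c,S)=\sum_{j\in S}f(x_j(c))$. A *policy* $\pi$ assigns to each context $c$ a distribution on $\mathcal S(c)$. For a function $f$ of $(c,S)$, let $f(c,\pi)$ be its mean under that distribution. Let $f(\pi)$ be the mean of $f(c,\pi)$ over a fresh context.

Define $g_i(c,S)=u_i(c,S)-B_i(c)$. The realized overspending on resource $i$ is
$$X_{\tau,i}=\sum\nolimits_{t\le\tau}\Big(g_i(c_t,S_t)+\sum\nolimits_{j\in S_t}\xi^{u_i}_{t,j}\Big).$$
The agent seeks high reward while keeping $\mathbb EX_{\tau,i}\le0$ for all $\tau$ and $i$. The model of [1] has $K=1$, all $M$-subsets available, $F=\sum_{j\in S}v_j$ and $F_{\max}=M$.

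## IV. Algorithm Design

We describe the offline problem first, and then the online procedure in **Algorithm 1**.

### A. Baseline Problem and Oracle

**Definition 1 (Baseline).** The policy $\pi^*$ maximizes $\rho(\pi)$ subject to $g_i(\pi)\le0$ for all $i$. The *margin* is $\delta_*=\max_\pi\min_i(-g_i(\pi))$, and $\pi^\circ$ attains it.

For a feasible problem both maxima exist, by weak-* compactness of the set of policies.

Pricing the constraints adds a linear function to $F$. This motivates the following oracle.

**Definition 2 ($\alpha$-Oracle).** Let $\alpha\in(0,1]$. Given $c$, $v\in[0,1]^N$ and $a\in\mathbb R^N$, the oracle returns a possibly random $S\in\mathcal S(c)$ such that, for every $S'\in\mathcal S(c)$,
$$\mathbb E\Big[F(c,S,v)+\sum_{j\in S}a_j\Big]\ge\alpha F(c,S',v)+\sum_{j\in S'}a_j-\frac{F_{\max}+\|a\|_\infty}{T}.\tag{1}$$
It can also maximize linear functions over $\mathcal S(c)$ exactly.

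Exact maximization gives $\alpha=1$ for every $F$. In the model of [1], it amounts to sorting.

### B. The Certify-then-Spend Algorithm

**Definition 3 (Network).** Consider a ReLU perceptron with $L\ge2$ weight matrices and hidden width $m$, in which each hidden layer's output is multiplied by $\sqrt{2/m}$. Its weights are independent standard Gaussians. Let $\phi(x)$ be the gradient of its output with respect to the weights. The NTK $\Theta(x,x')$ is the limit of $\langle\phi(x),\phi(x')\rangle$ as $m\to\infty$ [26].

**Primal Variable Estimation.** We fit the network's linearization at initialization, as in NeuralUCB$_0$ [2]. Epoch $k\ge0$ consists of the rounds $n_k\le t<2n_k$ with $t\le T$, where $n_k=2^k$. Let $k(t)$ be the epoch of round $t$. With $A$ as in Assumption 2 below, put
$$\ell=100\ln(2KNT),\qquad\beta=\sqrt\lambda A+\nu\sqrt\ell .$$
Let $V_t$ be $\lambda I$ plus the sum of $\phi(x)\phi(x)^\top$ over the features selected before round $t$ *in the same epoch*. The *bonus* is
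$$q_t(x)=\min\Big\{1,\ \beta\big(\|\phi(x)\|_{V_t^{-1}}+(MT)^{-1/2}\big)\Big\}.\tag{2}$$

**Definition 4 (Refit).** Epoch $k$ uses fixed estimates $\hat h_k$, for $h\in\{r,u_1,\dots,u_K\}$, and a fixed confidence radius $w_k$. Initially $\hat h_0\equiv0$ and $w_0\equiv1$. After epoch $k$, run ridge regression with features $\phi$ and parameter $\lambda$ on that epoch's data, and clip the predictions to $[0,1]$. Let $w'$ be (2) evaluated with the epoch's final matrix. Where $w'(x)<w_k(x)$, let $\hat h_{k+1}(x)$ be the new prediction and set $w_{k+1}(x)=w'(x)$. Elsewhere keep the old values.

By construction,
$$w_{k+1}\le w_k,\qquad w_k\le q_t\ \text{ whenever }k>k(t).\tag{3}$$
Let $\bar u_{k,i}=\min\{1,\hat u_{k,i}+w_k\}$ and $\bar g_{k,i}(c,S)=\bar u_{k,i}(c,S)-B_i(c)\in[-G,G]$. Let $\hat\rho_k$ be $\rho$ with $r$ replaced by $\hat r_k$.

**Dual Variable Estimation.** The agent keeps prices $y_t\in\mathbb R^K$ with total $\Phi_t=\sum_iy_{t,i}$. The step size and the tightening in epoch $k$ are
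$$\eta_k=\frac1{4G\sqrt{n_k}},\qquad\epsilon_k=\frac{G\ell}{\sqrt{n_k}}.$$
The agent also tracks two observable quantities:
$$Z_{\tau,i}=\sum_{t\le\tau}\bar g_{k(t),i}(c_t,S_t),\qquad\Gamma_\tau=\sum_{t\le\tau}q_t(c_t,S_t)+G\ell\sqrt\tau .$$

> **Algorithm 1: Neural-CS**
>
> Start in Stage I. For each epoch $k$, reset the prices to $\mathbf 1/K$ and the matrix to $\lambda I$. In each round $t$ of the epoch, observe $c_t$ and do the following.
>
> 1. **Selection in Stage I (certify).** Choose $S_t\in\mathcal S(c_t)$ to maximize $20q_t(c_t,S)-\langle y_t,\bar g_k(c_t,S)\rangle/\Phi_t$. Set $z_t=\bar g_k(c_t,S_t)$.
> 2. **Selection in Stage II (spend).** Writing $x_j=x_j(c_t)$, obtain $S_t$ from the oracle with
> $$v_j=\hat r_k(x_j),\qquad a_j=\Lambda q_t(x_j)-\Lambda\langle y_t,\bar u_k(x_j)\rangle-w_k(x_j).$$
> Set $z_t=\bar g_k(c_t,S_t)+\epsilon_k\mathbf 1$.
> 3. **Update.** Multiply each $y_{t,i}$ by $1+\eta_kz_{t,i}$, update the matrix, and store the feedback.
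>
> When an epoch ends at a round $\tau<T$, refit as in Definition 4. If still in Stage I, compute $\hat\delta=-\max_iZ_{\tau,i}/\tau$. If $\hat\delta\ge101\,\Gamma_\tau/\tau$, fix $\Lambda=16(1+F_{\max}/\hat\delta)$ and move permanently to Stage II.

**Remark 1 (Role of the Bonus).** Decisions within an epoch ignore that epoch's feedback, so $\beta$ needs no factor $\sqrt{\tilde d}$. Pessimism costs the confidence radius along the comparator policy. By (3), the comparator's bonuses in the previous epoch pay for this cost. No arm has to be eliminated, which is why an approximate oracle suffices.

## V. Theoretical Analysis

This section states the guarantees. Complete proofs are in the appendices.

**Definition 5 (Regret and Violation).** For $\tau\in[T]$,
$$\mathcal R_\alpha(\tau)=\alpha\tau\rho(\pi^*)-\mathbb E\sum\nolimits_{t\le\tau}\rho(c_t,S_t),\qquad\mathcal V(\tau)=\max_i\,[\mathbb EX_{\tau,i}]^+.$$
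The peak violation is $\max_\tau\mathcal V(\tau)$. The settling time is the last round with $\mathcal V(\tau)>0$.

**Assumption 1 (Slater's Condition).** We have $\delta_*\ge\delta>0$.

**Assumption 2 (Norm and Dimension).** Let $\boldsymbol\Theta$ be the NTK matrix of the $NT$ features, and let $\mathbf h$ list the values of $h$ on them. There are deterministic numbers $A$ and $\gamma_\tau\ge1$ such that, almost surely:

1. $\mathbf h\mathbf h^\top\preceq A^2\boldsymbol\Theta$ for every $h\in\{r,u_1,\dots,u_K\}$.
2. $\ln\det(I+\boldsymbol\Theta'/\lambda)\le\gamma_\tau$ for every principal submatrix $\boldsymbol\Theta'$ on at most $M\tau$ features from the first $\tau$ rounds.

The first condition holds whenever $h$ has norm at most $A$ in the reproducing kernel Hilbert space of $\Theta$. The NTK matrix $\mathbf H$ of [1], [2] satisfies $\mathbf H\preceq\boldsymbol\Theta\preceq2\mathbf H$. One may therefore take $A^2$ to be any bound on $\mathbf h^\top\mathbf H^{-1}\mathbf h$. One may also take $\gamma_\tau=\max\{1,2\tilde d\ln(1+TN/\lambda)\}$, where $\tilde d\ge1$ bounds the effective dimension of [1].

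### A. Main Theorems

Define
$$E_0(\tau)=\beta\sqrt{M\gamma_\tau\tau}+\ell M\gamma_\tau,\qquad E(\tau)=E_0(\tau)+G\ell\sqrt\tau .$$

**Theorem 1 (Regret Bound).** *Suppose Assumptions 1 and 2 hold, $0<\lambda\le MT$, and $m\ge CL^{10}(MT/\lambda)^4\ln(LNT)$. Then Neural-CS with an $\alpha$-oracle satisfies, for every $\tau\in[T]$,*
$$\mathcal R_\alpha(\tau)\le C\Big(1+\frac{F_{\max}}\delta\Big)E(\tau).$$

*Proof sketch.* Stage I occupies $O(E(\tau)/\delta)$ of the first $\tau$ rounds. It ends with small confidence radii along both $\pi^\circ$ and $\pi^*$. In Stage II we compare with a mixture of these policies that is feasible for the pessimistic costs. The resulting loss telescopes against the bonuses. See Appendix C.

**Theorem 2 (Constraint Violation).** *Under the same conditions, with probability at least $1-1/T$,*
$$X_{\tau,i}\le\max\big\{CE(\tau)-\delta\tau,\ -G\ell\sqrt\tau/4\big\}\qquad\text{for all }\tau\in[T],\ i\in[K].$$
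*Moreover, $\mathcal V(\tau)\le[CE(\tau)-\delta\tau]^+$. If $K=1$, then $\mathcal V(\tau)\le[CE_0(\tau)-\delta\tau/2]^+$.*

*Proof sketch.* Stage I saves at rate $\delta$ up to its learning error, and it ends with a reserve. In Stage II the prices stay polynomially bounded, and the tightening then makes the reserve grow. See Appendix D.

**Remark 2 (Conditions).** The algorithm uses neither $\delta$ nor $\gamma_\tau$. The required width is logarithmic in $N$ and does not involve the smallest eigenvalue of the NTK matrix. In [1] it is polynomial in $N$ and in the inverse of that eigenvalue.

For the lower bounds, fix an integer $D\ge1$ and $0<\delta\le M/8$. Let $\mathcal I(M,D,\delta)$ consist of the instances of the model of [1] that have:

- $N=3M$ arms and a constant budget in $[0,M]$;
- independent standard Gaussian noise and margin at least $\delta$;
- features from a fixed orthonormal set of $2D+2$ vectors.

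**Theorem 3 (Lower Bounds).** *Every instance in $\mathcal I(M,D,\delta)$ satisfies Assumption 2 with $A^2=1/\lambda=2D+2$ and $\gamma_\tau=(2D+2)\ln(1+LMT)$. Fix any algorithm and any $\tau\in[T]$.*

*(a) If $\tau\le MD/(64\delta^2)$, then $\mathcal V(\tau)\ge\delta\tau$ on some instance.*

*(b) If $\tau\ge M(M+D)/\delta^2$ and $\mathcal V(\tau)=0$ on every instance, then on some instance*
$$\mathcal R_1(\tau)\ge\frac M{300\,\delta}\max\Big\{\sqrt{MD\tau},\ M\sqrt{\tau/\ln\tau}\Big\}.$$

*Proof sketch.* Part (a) and the first term of (b) hide the cheaper of two groups of arms in each of $D$ contexts. The second term of (b) perturbs the context distribution. See Appendix E.

### B. Corollaries on Specific Reward Models

**Corollary 1 (Additive Rewards).** *Consider the model of [1] with $\delta\le1$, $\nu=1$, $b_{\max}=O(M)$ and $\sqrt\lambda A=O(1)$. Then*
$$\mathcal R_1(\tau)=\widetilde O\Big(\frac{M^{3/2}\sqrt{(M+\tilde d)\tau}}\delta\Big).$$
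*The peak violation is $\widetilde O(M\tilde d/\delta)$ and the settling time is $\widetilde O(M\tilde d/\delta^2)$. All three rates are optimal up to logarithms, the regret among algorithms with zero violation as in Theorem 3(b).*

*Proof.* Here $E_0(\tau)=\widetilde O(\sqrt{M\tilde d\tau}+M\tilde d)$. If $\tau\ge M\tilde d$, the first term dominates and Theorem 1 gives the regret bound. Otherwise $\mathcal R_1(\tau)\le F_{\max}\tau\le F_{\max}\sqrt{M\tilde d\tau}$. The other two bounds follow by maximizing $CE_0(\tau)-\delta\tau/2$ and by locating its zero. Optimality follows from Theorem 3, using $\tau=\lfloor MD/(64\delta^2)\rfloor$ in part (a). ∎

**Remark 3 (Comparison).** The term $\sqrt\lambda A$ also occurs in the confidence radius of [2]. It is not displayed in [1], so Table I treats it as a constant. If all arms in a round share one noise variable, take $\nu=\sqrt M$. Up to logarithms, the three upper bounds become $M^2\sqrt{\tilde d\tau}/\delta$, $M^2\tilde d/\delta$ and $M^2\tilde d/\delta^2$, which still improve on [1]. With $K$ budgets our regret grows only logarithmically in $K$, whereas [1, Corollary 2] contains a factor $K^{3/2}$.

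**Corollary 2 (Submodular Rewards).** *Suppose each $\mathcal S(c)$ is the set of bases of a matroid. Suppose each $F(c,\cdot,v)$ is a nonnegative monotone submodular function on $2^{[N]}$ that is at most $F_{\max}$ on singletons. Then Theorems 1 and 2 hold with $\alpha=1-1/e$, and each selection takes time polynomial in $N$ and $T$, given value and independence oracles.*

*Proof.* Let $f$ be nonnegative monotone submodular, and let $a$ be linear with arbitrary signs. The algorithm of [17, Theorem 3.1 and Section 5.2] runs in time polynomial in $N$ and $1/\varepsilon$. With high probability it returns a base $S$ such that, for all bases $S'$,
$$f(S)+a(S)\ge(1-1/e)f(S')+a(S')-O(\varepsilon)\max_j\max\{f(\{j\}),|a_j|\}.$$
Take $\varepsilon$ to be a small multiple of $1/T$. Keep the best of $O(\ln(MT))$ runs, so that the failure probability is at most $1/(4MT)$. A failure loses at most $F_{\max}+2M\|a\|_\infty$, so (1) holds. The greedy algorithm maximizes linear functions exactly. ∎

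For example, suppose tasks $n$ have weights $\mu_n(c)$ that sum to one. Let $\mathcal W_n(c)$ be the workers within reach of task $n$, and let $v_j$ be the success probability of worker $j$. The expected completed weight is
$$F(c,S,v)=\sum\nolimits_n\mu_n(c)\Big(1-\prod\nolimits_{j\in S\cap\mathcal W_n(c)}(1-v_j)\Big).$$
Here $F_{\max}=1$. Under the other conditions of Corollary 1, the $(1-1/e)$-regret is $\widetilde O(\sqrt{M(M+\tilde d)\tau}/\delta)$, and the violation bounds are unchanged.

## VI. Conclusion & Future Work

We determined the minimax regret, peak violation and settling time of neural constrained combinatorial bandits up to logarithms, and extended the upper bounds to non-additive rewards. The results concern a new algorithm that fits a linearized network, and we have not optimized its constants. It remains open whether Neural-PD itself attains these rates, and whether they extend to non-additive costs.

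## Appendix A. Estimation

The upper bounds only weaken as $\delta$ decreases, so in Appendices A–D we take $\delta=\delta_*\le G$. Let $\mathbb E_t$ denote expectation given the network and all rounds before $t$. There are at most $\min\{\ell,T\}$ epochs, and $\sum_{k:n_k\le\tau}\sqrt{n_k}\le3.5\sqrt\tau$.

We use the following result [26, Theorem 3.1]. Let $\varepsilon,p\in(0,1)$ and $m\ge CL^6\varepsilon^{-4}\ln(L/p)$. Then any two fixed unit vectors satisfy $|\langle\phi(x),\phi(x')\rangle-\Theta(x,x')|\le L\varepsilon$ with probability at least $1-p$.

Call a context *$k$-valid* if $|\hat h_k-h|\le w_k$ on all its features, for every $h$. On such a context,
$$g_i\le\bar g_{k,i}\le g_i+2w_k,\qquad|\hat\rho_k-\rho|\le w_k.\tag{4}$$
Let $p_k$ be the probability that a fresh context is not $k$-valid, given the history before epoch $k$.

**Lemma 1.** *With probability at least $1-T^{-3}/2$, the following hold.*

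1. *$|\langle\phi(x),\phi(x')\rangle-\Theta(x,x')|\le\lambda/(2MT)$ for all pairs among the $NT$ features.*
2. *Every $c_t$ is $k(t)$-valid.*
3. *$p_k\le1/T$ for every epoch $k$.*

*Proof.* The contexts are independent of the network. Apply the cited result with $\varepsilon=\lambda/(2LMT)$ and $p=(2NT)^{-8}$. Item 1 then fails with probability at most $(2T)^{-6}$.

Fix an epoch that ends before round $T$. Let $x^1,\dots,x^n$ be its selected features, so that $n\le MT$. Let $\Psi$ have rows $\phi(x^s)^\top$, and put $V=\lambda I+\Psi^\top\Psi$. For any $x$ among the $NT$ features, let $\sigma=\|\phi(x)\|_{V^{-1}}$ and $\omega=\Psi V^{-1}\phi(x)$. The ridge prediction at $x$ is $\sum_s\omega_s(h(x^s)+\xi^s)$, where $\xi^s$ is the noise in observation $s$. Since $\phi(x)-\Psi^\top\omega=\lambda V^{-1}\phi(x)$, we have
$$\|\phi(x)-\Psi^\top\omega\|_2^2+\lambda\|\omega\|_2^2=\lambda\sigma^2.$$
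Assumption 2, item 1 and $(1+\|\omega\|_1)^2\le2+2MT\|\omega\|_2^2$ give
$$\Big(h(x)-\sum_s\omega_sh(x^s)\Big)^2\le A^2\Big(\|\phi(x)-\Psi^\top\omega\|_2^2+\frac{\lambda(1+\|\omega\|_1)^2}{2MT}\Big)\le\lambda A^2\Big(\sigma^2+\frac1{MT}\Big).$$

Now condition on the network, all contexts, the oracle's random seeds, and the noise before the epoch. These determine the epoch's selections, and hence $\omega$. As $\|\omega\|_2\le\sigma$, we have $|\sum_s\omega_s\xi^s|\le\nu\sqrt\ell\,\sigma$ except with probability $2e^{-\ell/2}$. Take a union bound over epochs, functions and features, and note that clipping cannot increase the error. Outside an event of probability $(2T)^{-5}$, item 1 holds and all of $c_1,\dots,c_T$ are $k$-valid for every $k$.

Finally, $c_T$ is independent of the estimates used in each epoch. Thus $\mathbb Ep_k\le(2T)^{-5}$. By Markov's inequality and a union bound, item 3 fails with probability at most $T^2(2T)^{-5}$. ∎

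**Lemma 2.** *Under item 1 of Lemma 1, $\sum_{t\le\tau}q_t(c_t,S_t)\le CE_0(\tau)$ for all $\tau$.*

*Proof.* Consider the features selected in epoch $k$ up to round $\tau$. Let $Q$ be their NTK matrix and $Q+\Delta$ the Gram matrix of their gradients. Then $|\operatorname{tr}\Delta|\le\lambda/2$ and $\|\Delta\|_F\le\lambda/2$. The matrix $P=Q(\lambda I+Q)^{-1}$ satisfies $\|P\|_F^2\le\operatorname{tr}P\le\gamma_\tau$. By concavity of $\ln\det$,
$$\ln\det\big(I+(Q+\Delta)/\lambda\big)\le\gamma_\tau+\operatorname{tr}((I-P)\Delta)/\lambda\le\gamma_\tau+\tfrac12+\tfrac12\sqrt{\gamma_\tau}\le2\gamma_\tau.$$
Let $s_t=\sum_{j\in S_t}\|\phi(x_j(c_t))\|^2_{V_t^{-1}}$. Round $t$ multiplies $\det V_t$ by at least $1+s_t$. Hence $\sum_t\min\{1,s_t\}\le2\gamma_\tau/\ln2\le3\gamma_\tau$ over these rounds.

Rounds with $s_t>1$ therefore contribute at most $3M\gamma_\tau$ to the bonus sum. By Cauchy–Schwarz, the other rounds contribute at most $\beta\sqrt{3Mn_k\gamma_\tau}+\beta\sqrt{Mn_k}$. Summing over epochs proves the claim. ∎

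**Lemma 3 (Cancellation).** *For every policy $\pi$, epoch $k$ and round $\tau\ge n_k$,*
$$\sum\nolimits_{t=n_k}^\tau\big(w_{k(t)}(\pi)-2q_t(\pi)\big)\le n_kw_k(\pi).$$

*Proof.* An epoch $k'>k$ has at most $2n_{k'-1}$ rounds. By (3), the sum of $w_{k'}(\pi)$ over these rounds is at most twice the sum of $q_t(\pi)$ over epoch $k'-1$. Only the radii of epoch $k$ remain uncancelled. ∎

## Appendix B. The Prices and Stage I

Let $\tau_0$ be the last round of Stage I. If $\tau_0<T$, let $k_0$ be the first epoch of Stage II, so that $n_{k_0}=\tau_0+1$. Passing the test implies $G\ge\hat\delta\ge101G\ell/\sqrt{\tau_0}$, so $\epsilon_k\le G$ throughout Stage II. Consequently $|z_{t,i}|\le2G$ and $|\eta_kz_{t,i}|\le1/2$ always, and the prices stay positive.

**Lemma 4.** *Let $J$ be an initial segment of epoch $k$, and let $\Phi_J$ be the total price after its last update. Then*
$$\Phi_J=1+\eta_k\sum_{t\in J}\langle y_t,z_t\rangle,\qquad\ln\Phi_J\le\eta_k\sum_{t\in J}\frac{\langle y_t,z_t\rangle}{\Phi_t},\qquad\sum_{t\in J}z_{t,i}\le\frac{\ln(K\Phi_J)}{\eta_k}+G\sqrt{n_k}.$$

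*Proof.* Each update adds $\eta_k\langle y_t,z_t\rangle$ to the total price. This gives the identity and, by $\ln(1+x)\le x$, the second claim. For the third, note that $\Phi_J\ge K^{-1}\prod_{t\in J}(1+\eta_kz_{t,i})$. Then use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $4G^2n_k\eta_k=G\sqrt{n_k}$. ∎

For every round $t$, define
$$Y_t^\pi=\langle y_t,g(c_t,\pi)\rangle/\Phi_t+2w_{k(t)}(c_t,\pi)-20q_t(c_t,\pi).$$
Let $\mathcal G$ be the event that the conclusions of Lemma 1 hold and that, for all $\tau$, $i$ and $\pi\in\{\pi^*,\pi^\circ\}$,
$$\begin{gathered}\sum_{t\le\tau}(Y_t^\pi-\mathbb E_tY_t^\pi)\le G\ell\sqrt\tau,\qquad\sum_{t\le\tau}\big(\mathbb E_tg_i(c_t,S_t)-g_i(c_t,S_t)\big)\le G\ell\sqrt\tau,\\ \sum_{t\le\tau}\sum_{j\in S_t}\xi^{u_i}_{t,j}\le G\ell\sqrt\tau/4.\end{gathered}\tag{5}$$
The increments of the first two sums lie in conditional ranges of length $24G$ and $2G$. Those of the third are conditionally $G$-sub-Gaussian, since $\nu\sqrt M\le G$. By the Azuma–Hoeffding inequality, each bound fails with probability at most $e^{-\ell^2/288}\le(2KNT)^{-34}$. Thus $\Pr(\mathcal G)\ge1-T^{-3}$.

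**Lemma 5.** *On $\mathcal G$ the following hold.*

1. *$Z_{\tau,i}\le20\Gamma_\tau-\delta\tau$ for all $\tau\le\tau_0$ and all $i$.*
2. *$\delta\min\{\tau,\tau_0\}\le CE(\tau)$ for all $\tau$.*
3. *If $\tau_0<T$, then*
$$0.8\delta\le\hat\delta\le1.01\delta,\qquad\frac{G\ell}{\sqrt{\tau_0}}\le\frac\delta{100},\qquad\max\{w_{k_0}(\pi^*),w_{k_0}(\pi^\circ)\}\le\frac\delta{12}.\tag{6}$$

*Proof.* Let $\pi\in\{\pi^*,\pi^\circ\}$ and $t\le\tau\le\tau_0$. Comparing $S_t$ with a draw from $\pi$ and using (4) gives
$$\langle y_t,z_t\rangle/\Phi_t\le20q_t(c_t,S_t)+Y_t^\pi.\tag{7}$$
Summing Lemma 4 over epochs gives $Z_{\tau,i}\le\sum_{t\le\tau}\langle y_t,z_t\rangle/\Phi_t+G\ell\sqrt\tau$, because $3.5(4\ln K+1)\le\ell$. Lemma 3 with $k=0$ gives, on every sample path and for every $\tau\le T$,
$$\sum_{t\le\tau}\mathbb E_tY_t^\pi\le\tau\max_ig_i(\pi)+2M-16\sum_{t\le\tau}q_t(\pi).\tag{8}$$
Combining these with (5), for $\tau\le\tau_0$ we get
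$$\max_iZ_{\tau,i}\le\tau\max_ig_i(\pi)+20\Gamma_\tau-16\sum_{t\le\tau}q_t(\pi).\tag{9}$$
Taking $\pi=\pi^\circ$ proves item 1.

By item 1, a test that fails at round $\tau'$ implies $\delta\tau'<121\Gamma_{\tau'}$. Put $s=\min\{\tau,\tau_0\}$. If $s\ge2$, the test failed at $\tau'=n_{k(s)}-1\ge s/3$. Then $\delta s\le363\Gamma_\tau\le CE(\tau)$ by Lemma 2. If $s=1$, use $\delta\le G$. This proves item 2.

Given the past, the rule that selects $S_t$ from $c_t$ is a policy. The average of these policies over $t\le\tau_0$ is again a policy, so it has $g_i\ge-\delta$ for some $i$, by the definition of $\delta_*$. Hence (4) and (5) give
$$\max_iZ_{\tau_0,i}\ge-\delta\tau_0-\Gamma_{\tau_0}.\tag{10}$$
Suppose $\tau_0<T$ and put $\bar\Gamma=\Gamma_{\tau_0}/\tau_0$. Item 1 and (10) show that $\delta-20\bar\Gamma\le\hat\delta\le\delta+\bar\Gamma$. Since $\hat\delta\ge101\bar\Gamma$, we get $\bar\Gamma\le\delta/100$. This proves the first two claims in (6). Both $\pi^*$ and $\pi^\circ$ are feasible, so (3), (9) and (10) give $16w_{k_0}(\pi)\le\delta+21\bar\Gamma\le1.21\delta$ for each of them. This proves the last claim. ∎

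## Appendix C. Proof of Theorem 1

Call epoch $k$ *sound* if it belongs to Stage II, (6) holds, and $p_{k'}\le1/T$ for all $k'\le k$. Soundness is determined before the epoch starts. The sound epochs form an initial segment of Stage II, and on $\mathcal G$ they are all of Stage II.

Put $\kappa=1+F_{\max}/\delta$. Then $F_{\max}\le\kappa\delta\le\kappa G$. In a sound epoch we also have $15\kappa\le\Lambda\le20\kappa$.

**Lemma 6.** *In every round $t$ of a sound epoch $k$,*
$$\alpha\rho(\pi^*)-\mathbb E_t\rho(c_t,S_t)\le5\kappa\big(w_k(\pi^*)-2q_t(\pi^*)+\epsilon_k\big)+\Lambda\,\mathbb E_t\big[q_t(c_t,S_t)-\langle y_t,z_t\rangle\big].\tag{11}$$
*Moreover, $\mathbb E_t\langle y_t,z_t\rangle\le2G$.*

*Proof.* Write $W=w_k(\pi^*)\le\delta/12$ and $\epsilon=\epsilon_k\in[100G/T,\delta/100]$. By (4) and $p_k\le1/T$, every policy satisfies $\bar g_{k,i}(\pi)\le g_i(\pi)+2w_k(\pi)+\epsilon$. In particular,
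$$\bar g_{k,i}(\pi^*)\le2W+\epsilon,\qquad\bar g_{k,i}(\pi^\circ)\le-0.8\delta.$$
Let $\vartheta=(2W+3\epsilon)/(0.8\delta)\le1/4$ and $\tilde\pi=(1-\vartheta)\pi^*+\vartheta\pi^\circ$. Then $\bar g_{k,i}(\tilde\pi)\le-2\epsilon$ for every $i$.

The oracle's input has $\|a\|_\infty\le\Lambda(1+\Phi_t)$. Add $\Lambda\langle y_t,B(c_t)-\epsilon\mathbf 1\rangle$ to both sides of (1), and average over $c_t$ and over $S'$ drawn from $\tilde\pi$. This gives
$$\begin{aligned}&\mathbb E_t\big[(\hat\rho_k-w_k+\Lambda q_t)(c_t,S_t)-\Lambda\langle y_t,z_t\rangle\big]\\&\quad\ge\alpha\hat\rho_k(\tilde\pi)-w_k(\tilde\pi)+\Lambda q_t(\tilde\pi)+\Lambda\Phi_t\epsilon-\frac{F_{\max}+\Lambda+\Lambda\Phi_t}T.\end{aligned}$$
The two terms containing $\Phi_t$ have a nonnegative sum, so we drop them. The other terms satisfy
$$\begin{aligned}\mathbb E_t(\hat\rho_k-w_k)(c_t,S_t)&\le\mathbb E_t\rho(c_t,S_t)+F_{\max}/T,\\ \alpha\hat\rho_k(\tilde\pi)&\ge\alpha\rho(\pi^*)-W-\vartheta F_{\max}-F_{\max}/T,\\ w_k(\tilde\pi)&\le W+\vartheta\delta,\\ \Lambda q_t(\tilde\pi)&\ge\tfrac34\Lambda q_t(\pi^*)\ge10\kappa q_t(\pi^*).\end{aligned}$$
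Also $\vartheta(F_{\max}+\delta)=\kappa(2.5W+3.75\epsilon)$ and $(3F_{\max}+\Lambda)/T\le23\kappa G/T\le\kappa\epsilon$. Substituting these bounds proves (11).

Rearranging (11) gives
$$\Lambda\mathbb E_t\langle y_t,z_t\rangle\le F_{\max}+10\kappa G+\Lambda G\le2\Lambda G.\qquad∎$$

We now prove the theorem. Lemmas 2 and 5 and $\Pr(\mathcal G^c)\le1/T$ imply
$$\mathbb E\sum_{t\le\tau}q_t(c_t,S_t)\le CE_0(\tau),\qquad\delta\,\mathbb E\min\{\tau,\tau_0\}\le CE(\tau).\tag{12}$$
Rounds outside sound epochs therefore contribute at most $F_{\max}(\mathbb E\min\{\tau,\tau_0\}+1)\le C\kappa E(\tau)$ to the regret.

Let $\mathcal T$ be the set of rounds up to $\tau$ that lie in sound epochs. It is either empty or an interval starting at $n_{k_0}$. Sum (11) over $\mathcal T$ and take expectations. Membership in $\mathcal T$ and the value of $\Lambda$ are determined before each such round, so the tower rule removes $\mathbb E_t$. On every sample path,
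$$\begin{aligned}\sum_{t\in\mathcal T}\big(w_{k(t)}(\pi^*)-2q_t(\pi^*)\big)&\le\delta\min\{\tau,\tau_0\},\\ -\sum_{t\in\mathcal T}\langle y_t,z_t\rangle&\le\sum_{k:n_k\le\tau}\frac1{\eta_k}\le14G\sqrt\tau,\\ \sum_{t\in\mathcal T}\epsilon_{k(t)}&\le3.5G\ell\sqrt\tau.\end{aligned}$$
The first line uses Lemma 3, (6) and $n_{k_0}\le2\tau_0$. The second uses Lemma 4 and $\Phi_J>0$. Together with (12) and $\Lambda\le20\kappa$, these bounds show that $\mathcal T$ contributes at most $C\kappa E(\tau)$. ∎

## Appendix D. Proof of Theorem 2

**Bounding the prices.** Condition on the history before a sound epoch $k$. By Lemma 6, each update increases the total price by at most $2G\eta_k\le1/2$ in conditional expectation. The total price after $s$ updates, plus $(n_k-s)/2$, is therefore a nonnegative supermartingale. Its initial value is $1+n_k/2\le T$. By Ville's inequality, the total price exceeds $T^5$ during the epoch with probability at most $T^{-4}$.

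Let $\mathcal G'$ be the event that $\mathcal G$ holds and that the total price exceeds $T^5$ in no sound epoch. Then $\Pr(\mathcal G')\ge1-2T^{-3}\ge1-1/T$.

**Realized overspending.** On $\mathcal G'$, Lemma 4 shows that every initial segment $J$ of a Stage II epoch $k$ satisfies
$$\sum_{t\in J}\bar g_{k,i}(c_t,S_t)\le G\sqrt{n_k}\big(4\ln(KT^5)+1\big)-|J|\epsilon_k\le\tfrac14G\ell\sqrt{n_k}-|J|\epsilon_k.$$
We claim that each such epoch starts with $Z_{n_k-1,i}\le-G\ell\sqrt{n_k}$. For $k_0$, the test gives $Z_{\tau_0,i}\le-101G\ell\sqrt{\tau_0}$, which suffices. A complete epoch lowers the sum by at least $\frac34G\ell\sqrt{n_k}$. Since $7/4\ge\sqrt2$, the claim follows by induction.

Hence $Z_{\tau,i}\le-\frac34G\ell\sqrt{n_{k(\tau)}}\le-\frac12G\ell\sqrt\tau$ for all $\tau>\tau_0$. Combining this with Lemmas 2 and 5, on $\mathcal G'$ we have, for all $\tau$ and $i$,
$$\sum_{t\le\tau}g_i(c_t,S_t)\le Z_{\tau,i}\le U_\tau:=\max\big\{CE_0(\tau)+20G\ell\sqrt\tau-\delta\tau,\ -\tfrac12G\ell\sqrt\tau\big\}.$$
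Adding the noise bound in (5) proves the first assertion.

**Expected overspending.** The noise has mean zero. The sum of the $g_i$ never exceeds $G\tau$, and $U_\tau\ge-G\tau$. Thus $\mathbb EX_{\tau,i}\le U_\tau+2G$, and
$$\mathcal V(\tau)\le\big[CE_0(\tau)+21G\ell\sqrt\tau-\delta\tau\big]^+.\tag{13}$$
This proves the second assertion.

**One constraint.** Let $K=1$. If $G\ell\le\delta\sqrt\tau/100$, then (13) already gives the last assertion. Otherwise (6) shows that $\tau\le\tau_0$ on $\mathcal G$. By (4) and (7), on $\mathcal G$,
$$g_1(c_t,S_t)\le20q_t(c_t,S_t)+Y_t^{\pi^\circ}\qquad(t\le\tau).$$
Outside $\mathcal G$ this inequality fails by at most $21M$, because the budget cancels from the two sides. Sum over $t$, take expectations, and apply (8) and (12). We obtain $\mathbb EX_{\tau,1}\le CE_0(\tau)+23M-\delta\tau$. Since $M\le E_0(\tau)$, the proof is complete. ∎

## Appendix E. Proof of Theorem 3

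**Norm and dimension.** By [26, Section 3],
$$\Theta=\sum_{l=1}^L\Sigma^{(l-1)}\prod_{l'=l}^{L-1}\dot\Sigma^{(l')},\qquad\Sigma^{(0)}(x,x')=x^\top x'.$$
On unit vectors, all the other factors depend only on $x^\top x'$, lie in $[0,1]$, and equal one when $x=x'$. The NTK matrix of the orthonormal set therefore has diagonal entries $L$ and a common off-diagonal entry in $[0,L-1]$. It dominates $I$, so $A^2=2D+2$ is admissible. Each $\boldsymbol\Theta'$ has rank at most $2D+2$ and trace at most $LMT$. Concavity of the logarithm then gives the stated $\gamma_\tau$.

**A family of instances.** Let the context $c$ be uniform on $[D]$. It offers three groups of $M$ arms, with features $e_{c,+}$, $e_{c,-}$ and $e_o$. For $s\in\{+,-\}^D$, define the groups as follows.

- The *cheap* group $(c,s_c)$ has reward 1 and cost $\frac12-\varepsilon$.
- The *expensive* group $(c,-s_c)$ has reward 1 and cost $\frac12+\varepsilon$.
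- The third group has reward 0 and cost $u_o$.

Neither $u_o$ nor the budget $b$ depends on $s$. Let $N_1$ and $N_x$ be the expected numbers of reward-1 selections and expensive selections up to round $\tau$, averaged over uniform $s$.

Let $s'$ be $s$ with coordinate $c$ flipped. In expectation, at most $M\tau/D$ observations distinguish the two instances, and each contributes divergence $2\varepsilon^2$. By Pinsker's inequality, the laws of the history are within total variation $\Delta=\varepsilon\sqrt{M\tau/D}$.

Condition on $c_t=c$, which is independent of the past. Let $n_\pm\in[0,M]$ count the selections from group $(c,\pm)$ in round $t$. Then
$$\mathbb E_sn_{-s_c}+\mathbb E_{s'}n_{s_c}\ge\mathbb E_s(n_++n_-)-M\Delta.$$
Averaging over $s$ and $c$ and summing over $t$ gives
$$2N_x\ge N_1-M\tau\Delta.\tag{14}$$

**Part (a).** Take $\varepsilon=4\delta/M$, $u_o=\frac12+\varepsilon$ and $b=M(\frac12-\varepsilon)+\delta$. The margin is $\delta$, and $\Delta\le1/2$. By (14) and $N_1\le M\tau$, the average number of selections outside the cheap group is $M\tau-N_1+N_x\ge M\tau/4$. The average overspending is therefore at least $2\varepsilon M\tau/4-\delta\tau=\delta\tau$.

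**Part (b), first term.** Take
$$\varepsilon=\tfrac18\sqrt{D/(M\tau)}\le\frac{\delta}{8M},\qquad u_o=\frac12-\varepsilon-\frac{2\delta}M,\qquad b=Mu_o+\delta.$$
The margin is $\delta$, and $\Delta=1/8$. Choosing the cheap group and the third group with equal probability is feasible, so $\rho(\pi^*)\ge M/2$. Zero violation implies $(2\delta/M)N_1+2\varepsilon N_x\le\delta\tau$. Thus the average regret is at least
$$M\tau/2-N_1\ge M\varepsilon N_x/\delta.$$
If $N_1\ge M\tau/4$, then (14) gives $N_x\ge M\tau/16$, and the regret is at least $M\sqrt{MD\tau}/(128\delta)$. Otherwise it is at least $M\tau/4\ge M\sqrt{MD\tau}/(4\delta)$.

**Part (b), second term.** Use contexts $c\in\{0,1\}$ and four of the orthonormal features. In context $c$, there are $M$ arms with reward 1 and cost $c/2+2\delta/M$. The other arms have reward 0 and cost $c/2$. The budget is $M/4+2\delta$.

Let $\Pr(c=1)$ be $1/2$ under $\mathbb P_0$ and $1/2+\zeta$ under $\mathbb P_1$, where $\zeta=1/(5\sqrt{\tau\ln\tau})$. Since $\tau\ge M^2/\delta^2\ge64$, we have $M\zeta\le\delta$, so both margins are at least $\delta$.

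Let $f\in[0,1]$ be the fraction of the first $M\tau$ selections that have reward 0. Under $\mathbb P_0$ it is feasible always to select the reward-1 arms, so the regret is $M\tau\,\mathbb E_{\mathbb P_0}f$. Under $\mathbb P_1$ the expected overspending is $\tau(M\zeta/2-2\delta\,\mathbb E_{\mathbb P_1}f)$. Zero violation therefore gives $\mathbb E_{\mathbb P_1}f\ge M\zeta/(4\delta)$.

The log-likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ up to round $\tau$ is a sum of $\tau$ independent terms with values $\ln(1\pm2\zeta)$. Each term has range at most $5\zeta$ and $\mathbb P_1$-mean at most $4\zeta^2\le1/\tau$. By Hoeffding's inequality, the sum exceeds 2 with $\mathbb P_1$-probability at most
$$e^{-2/(25\zeta^2\tau)}=\tau^{-2}\le\zeta\le\frac{M\zeta}{8\delta}.$$
Hence $\mathbb E_{\mathbb P_1}f\le e^2\,\mathbb E_{\mathbb P_0}f+M\zeta/(8\delta)$, which gives $\mathbb E_{\mathbb P_0}f\ge M\zeta/(8e^2\delta)$. The regret under $\mathbb P_0$ is at least $M^2\sqrt{\tau/\ln\tau}/(40e^2\delta)$, and $40e^2<300$. ∎
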